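# On the Size of Semidefinite Second-Order Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume the Mangasarian-Fromovitz constraint qualification. If the rank of the active gradients increases locally by at most one, a small linear matrix inequality is necessary for optimality and detects all second-order descent along the tangent subspace. We show that there may be no small substitute when the rank increases by two. For an explicit system of three convex quadratic constraints in $n$ variables, we consider all necessary conditions that are linear matrix inequalities in the Hessian of the objective and arbitrary auxiliary unknowns. If such a condition detects curvature below $-\varepsilon$, and $n$ and $1/\varepsilon$ are large, its order is $\exp(\Omega(\min\{n,\varepsilon^{-1/2}\}))$. For large $n$ and $\varepsilon\le n^{-3}$, the least possible order is $\varepsilon^{-\Theta(n)}$. Nevertheless, for these constraints the exact second-order condition can be decided in polynomial time.

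**Key words:** Nonlinear programming, Second-Order Optimality Conditions, Rank conditions, Linear matrix inequalities, Lower bounds.

## 1 Introduction

An optimality condition should reject as many non-minimizers as possible and should be easy to check. Under the Mangasarian-Fromovitz constraint qualification (MFCQ), the classical second-order condition on the tangent subspace reads:

$$\text{for every direction, some multiplier gives nonnegative curvature.}$$

Algorithms work with the Weak Reduced Semidefiniteness Property (WRSP), in which the quantifiers are exchanged:

$$\text{some multiplier gives nonnegative curvature in every direction.}$$

WRSP is a linear matrix inequality (LMI). However, it may fail at a minimizer, as shown by Arutyunov [4] and Anitescu [3].

Baccari and Trad [6] proved that WRSP is necessary under MFCQ if the rank of the active gradients falls short of their number by at most one. Andreani, Martínez and Schuverdt [2] proved the same when this rank is locally constant, and conjectured that it may be allowed to increase by one. After partial results in [8, 20], Mascarenhas [23] proved the conjecture. It was recently extended to a weaker constraint qualification [1].

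Arutyunov's example shows that WRSP does not survive an increase by two. It leaves open whether a somewhat larger LMI could take its place. One could use several multipliers, add variables and redundant constraints, or turn to sums of squares. In fact, Arutyunov's example can be repaired with a few multipliers (Example 5.1). One might also be content with detecting curvature below a tolerance $-\varepsilon$.

We prove that these possibilities fail in general. For three convex quadratic constraints in $n$ variables, with $n$ large, every such LMI has exponential order already when $\varepsilon$ is about $n^{-2}$. For $\varepsilon\le n^{-3}$, assigning one multiplier to each point of a net of directions is optimal, up to a constant factor in the exponent. The threshold conjectured in [2] is therefore a limit for all small semidefinite conditions, and not only for WRSP.

The closest earlier work concerns semidefinite representations of convex sets. Scheiderer [27] found convex semialgebraic sets that have no exact representation, and Bodirsky, Kummer and Thom [10] showed that the copositive cones of order at least five are among them. These results do not bound the size of approximations. Lee, Raghavendra and Steurer [22] proved superpolynomial size bounds for combinatorial problems. Exponential bounds have since been obtained [21, 28], also for the perfect matching polytope [24], and separable quantum states are treated in [17]. To our knowledge, none of these size bounds applies to a fixed number of quadratic constraints, a case that is solvable in polynomial time [7, 19].

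The plan of turning a small LMI into a sum of squares of low degree comes from [22]. The use of shrunken copies of a nonnegative polynomial that is not a sum of squares comes from [27]. Our contribution is to place three independently rotated circles in the intersection of only two quadrics. Averaging then allows the Fejér-Riesz theorem to be applied on each circle in turn, with exponentially small error.

Section 2 defines semidefinite tests. Section 3 contains the lower bound, and Section 4 applies it to three constraints and gives the upper bound. Section 5 treats other constraints and states a conjecture. Section 6 discusses the scope of the results.

**Notation**

We identify a symmetric matrix $H$ with the quadratic form $H(d)=d^THd$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

Spheres, circles and orthogonal groups carry their invariant probability measures, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

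The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Definitions

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1}$$

with $C^2$ data on $\mathbb R^n$. Fix the constraints, a feasible point $x^*$ that satisfies MFCQ, and a vector $c^*$. An objective is *admissible* if $\nabla f(x^*)=c^*$. All admissible objectives have the same set $\Lambda$ of Lagrange multipliers. We assume that it is nonempty, so it is a compact polytope.

Let $q$ be the number of active inequalities, and let $T\neq\{0\}$ be the orthogonal complement of the active gradients. The *rank increase* is the largest rank that these gradients attain arbitrarily near $x^*$, minus their rank at $x^*$. Define

$$Q_{\lambda,\mu}=\sum_i\lambda_i\nabla^2h_i(x^*)+\sum_i\mu_i\nabla^2g_i(x^*),\qquad \varphi(d)=\max_{(\lambda,\mu)\in\Lambda}Q_{\lambda,\mu}(d),$$

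$$\omega(H)=\min\{H(d)+\varphi(d)\mid d\in T,\ |d|=1\}.$$

If $x^*$ is a local minimizer for an admissible $f$, then $\omega(\nabla^2f(x^*))\ge0$ [11]. WRSP asks that $\nabla^2f(x^*)+Q_{\lambda,\mu}$ be positive semidefinite on $T$ for some $(\lambda,\mu)\in\Lambda$.

A *semidefinite test of order* $N\ge1$ is a set of symmetric $n\times n$ matrices of the form

$$\mathcal S=\{H\mid \text{there is }\zeta\text{ with }\mathcal L(H,\zeta)=0,\ \mathcal A(H,\zeta)\succeq0\},$$

where $\mathcal L$ and $\mathcal A$ are affine and the values of $\mathcal A$ are symmetric $N\times N$ matrices. The numbers of equations and of auxiliary unknowns are unrestricted. The coefficients may depend in any way on the constraints, on $x^*$ and on $c^*$. We say that the test is

(i) *necessary*, if $\nabla^2f(x^*)\in\mathcal S$ for every admissible $f$ for which $x^*$ is a local minimizer;

(ii) *$\varepsilon$-accurate*, if $\omega(H)\ge-\varepsilon$ for all $H\in\mathcal S$.

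WRSP is a $0$-accurate test of order $\dim T+q$. By [2, 23], it is necessary when the rank increase is at most one. Any finite system of LMIs is also a test. So is WRSP for a reformulation of (1) whose change of variables, additional variables and additional constraints do not depend on $f$.

We will use the following observation.

**Extension property.** *Let $H'$ be a quadratic form on a subspace $T'$, with $H'+\varphi>0$ on $T'\setminus\{0\}$. Then every necessary test contains an extension of $H'$ to $\mathbb R^n$.*

To see this, let $P$ be the orthogonal projection onto $T'$ and put $H(d)=H'(Pd)+\rho|d-Pd|^2$. By compactness, $H+\varphi>0$ on the unit sphere for large $\rho$. Take $f(x^*+d)=(c^*)^Td+\frac12H(d)$. At a feasible point, $f$ is at least the maximum of the Lagrangians over $\Lambda$, which is $\frac12[H(d)+\varphi(d)]+o(|d|^2)$. Hence $x^*$ is a local minimizer.

## 3 Lower bound for semidefinite tests

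Fix an integer $k\ge80$. Let $E$ be the space of vectors $\xi=(z,a_1,w_1,a_2,w_2,a_3,w_3)$ with $z\in\mathbb R$, $a_i\in\mathbb R^k$ and $w_i\in\mathbb R^{k-2}$. Define

$$B_1(\xi)=|a_3|^2-|w_3|^2-z^2,\qquad B_2(\xi)=|a_1|^2-|w_1|^2-|a_2|^2+|w_2|^2.$$

In this section we make the following assumption, which will be verified in Sections 4 and 5.

**Assumption A.** *There are an injective linear map $\iota:E\to T$ with $\|\iota\|\le1$, a quadratic form $Q$ on $E$ and $\sigma>0$ such that*

$$\varphi(\iota\xi)-Q(\xi)\ge\sigma\,(|B_1(\xi)|+|B_2(\xi)|)\quad\text{for all }\xi\in E,$$

*with equality when $B_1(\xi)=B_2(\xi)=0$.*

We first construct the Hessians that a test will have to accept. Let $\delta=10^{-4}$ and $0<\tau\le1$. Write $a_i=(\alpha_i,\beta_i,v_i)$ with $v_i\in\mathbb R^{k-2}$, and put $u_i=z-\alpha_i$. Introduce the linear forms

$$y_1=\frac{\beta_1+\beta_2}{\tau},\quad y_2=\frac{\beta_1-\beta_2}{\tau},\quad y_3=\frac{\beta_3}{\tau},\quad s=\frac{2u_3}{\tau^2},\quad t=\frac{2(u_1-u_2)}{\tau^2},$$

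and the quadratic form

$$F=s^2+t^2+y_1^2+y_2^2-4y_3t+\sum_{i=1}^3\Big(\frac{16}{\tau^2}u_i^2+\delta|v_i+w_i|^2+\frac{64}{\delta\tau^4}|v_i-w_i|^2\Big). \tag{2}$$

**Lemma 3.1.** *On $E$ we have $F+16\tau^{-2}(|B_1|+|B_2|)\ge0$.*

*Proof.* We first show that, for all real values of the variables,

$$s^2+t^2+y_1^2+y_2^2-4y_3t+16|y_3^2-sz|+2|y_1y_2-tz|\ge0. \tag{3}$$

This is clear if $|t|\ge4|y_3|$, so suppose that $|t|<4|y_3|$. Put $\rho=|sz|^{1/2}$. By the arithmetic-geometric mean inequality,

$$s^2+t^2+y_1^2+y_2^2+2|y_1y_2-tz|\ge s^2+t^2+2|tz|\ge4|t|\rho.$$

This proves (3) if $|y_3|\le\rho$. Otherwise, (3) follows from

$$4|t|(|y_3|-\rho)\le16(y_3^2-\rho^2)\le16|y_3^2-sz|.$$

Now let $\rho_i=u_i^2+|v_i|^2-|w_i|^2$. Since $|a_i|^2-|w_i|^2-z^2=\beta_i^2-2u_iz+\rho_i$, we have

$$\tau^2(y_3^2-sz)=B_1-\rho_3,\qquad \tau^2(y_1y_2-tz)=B_2-\rho_1+\rho_2.$$

Moreover, $|\rho_i|\le u_i^2+|v_i+w_i|\,|v_i-w_i|$. Hence $16\tau^{-2}|\rho_i|$ is at most the $i$-th term of the sum in (2), and the lemma follows from (3). □

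For $\theta\in(\mathbb R/2\pi\mathbb Z)^3$, let $\psi_\tau(\theta)$ be the value of $F$ at a point with

$$z=1,\qquad |w_i|=1,\qquad a_i=(\cos\theta_i,\sin\theta_i,w_i),\quad i=1,2,3.$$

This value does not depend on the $w_i$. It is a trigonometric polynomial of degree at most two in each variable.

Near $\theta=0$, the function $\psi_\tau$ imitates the Choi-Lam quartic [13]. The next proof is a quantitative form of Hilbert's argument with linear relations among point values (see [9]).

**Lemma 3.2.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $D\ge2$ be an integer and $\tau=\gamma/D$. If $\Phi$ is a trigonometric polynomial of degree at most $D$ in each variable, with values in a complex Euclidean space, then*

$$\max_\theta\big|\,|\Phi(\theta)|^2-\psi_\tau(\theta)\big|>2\delta.$$

*Proof.* Suppose that the maximum is at most $2\delta$. Put $\rho(\theta)=\tau^{-1}\max_i|\sin(\theta_i/2)|$. By (2), $\psi_\tau\le C(1+\rho^2)^2$, so $|\Phi|\le C(1+\rho^2)$. The trigonometric polynomial

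$$J(\theta)=\prod_{i=1}^3\Big(\frac{\sin(D\theta_i/2)}{D\sin(\theta_i/2)}\Big)^2$$

satisfies $0\le J\le1$ and $J\rho^2\le\gamma^{-2}$. Thus $|J\Phi|\le C\gamma^{-2}$, and $J\Phi$ has degree at most $2D$ in each variable. By Bernstein's inequality, its third partial derivatives are bounded by $CD^3\gamma^{-2}$.

For $p\in\mathbb R^3$ define

$$\theta_p=\tau\Big(\frac{p_1+p_2}2,\frac{p_1-p_2}2,p_3\Big),\qquad R(p)=(J\Phi)(\theta_p).$$

The third partial derivatives of $R$ are bounded by $C\gamma$.

Let $I=\{(\pm3,0,0),(0,\pm3,0)\}$ and $\Delta=\{p\in\{-1,1\}^3\mid p_1p_2p_3=1\}$. Consider the functional

$$\nu(R)=R(0,0,2)-2R(0,0,1)+\frac19\sum_{p\in I}R(p)-\frac12\sum_{p\in\Delta}R(p)+\frac{23}9R(0).$$

It vanishes on the ten monomials of degree at most two. By Taylor's formula,

$$|\nu(R)|\le C\gamma. \tag{4}$$

At each of the eleven points used by $\nu$, as $\gamma\to0$ and uniformly in $D$, we have $J(\theta_p)\to1$ and $\psi_\tau(\theta_p)\to\kappa(p)+12\delta$, where

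$$\kappa(p)=p_3^4+p_1^2p_2^2+p_1^2+p_2^2-4p_1p_2p_3.$$

Since $\sqrt{14\delta}<1/24$, for small $\gamma$ the norm $|R(p)|$ is within $1/24$ of $\sqrt{\kappa(p)}$ at these points.

The value of $\sqrt\kappa$ is $4$ at $(0,0,2)$, $1$ at $(0,0,1)$, $3$ on $I$, and $0$ on $\Delta\cup\{0\}$. The absolute values of the coefficients of $\nu$ add up to $8$. Therefore

$$|\nu(R)|\ge4-2-\frac{12}9-\frac8{24}=\frac13.$$

This contradicts (4) if $\gamma$ is small enough. □

Next we introduce an averaging operator. Let

$$\Omega=\{(a,w)\in\mathbb R^k\times\mathbb R^{k-2}\mid |a|^2=2,\ |w|=1\}.$$

For a function $Z$ on $\Omega$, a matrix $G\in O(k)$ and an angle $\theta$, define

$$(MZ)(G,\theta)=\int Z\big(G(\cos\theta,\sin\theta,w),\,w\big)\,dw.$$

When $G$ and $w$ are uniform, the argument of $Z$ is uniform on $\Omega$. Hence $M$ is a contraction in $L^2$. Let $(M_lZ)(G)$ be the $l$-th Fourier coefficient of $(MZ)(G,\cdot)$, and regard $M_l$ as an operator from $L^2(\Omega)$ to $L^2(O(k))$.

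**Lemma 3.3.** *For every integer $D\ge1$,*

$$\eta:=\sum_{|l|>D}\|M_l\|\le C^kD\,(k/D)^{(k-2)/4}.$$

*Proof.* We recall some facts about spherical harmonics in $\mathbb R^k$ [5]. Let $R_t$ average a function over the points whose angle with the given point has cosine $t$. On harmonics of degree $j$, it acts as a scalar $P_j(t)$. The cosine between two independent uniform points has density $p_k(t)=c_k(1-t^2)^{(k-3)/2}$, with $1/2\le c_k\le\sqrt k$. Finally, $\int P_j^2p_k\,dt=1/N_j$, where $N_j$ is the dimension of the space of harmonics of degree $j$, and

$$N_j\ge\binom{j+k-2}{k-2}\ge(j/k)^{k-2}.$$

Write $Z=\sum_jZ_j$, with $Z_j$ harmonic of degree $j$ in $a$. Then $MZ_j$ has degree at most $j$ in $\theta$, so $M_lZ_j=0$ for $j<|l|$.

Take independent uniform $w$, $\tilde w$ and $G$. Put $s=w^T\tilde w$, $a=G(\cos\theta,\sin\theta,w)$ and $\tilde a=G(\cos\theta,\sin\theta,\tilde w)$. Given $(w,\tilde w)$, the pair $(a,\tilde a)$ is uniform among the pairs with cosine $t=(1+s)/2$. Consequently,

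$$\langle MZ,MZ'\rangle=\mathbb E\,\langle Z,(R_t\otimes R'_s)Z'\rangle,$$

where $R'_s$ is the analogous averaging operator in $w$, which has norm one. It follows that the $MZ_j$ are mutually orthogonal and that $\|MZ_j\|_2^2\le\mathbb E|P_j(t)|\,\|Z_j\|_2^2$. Hence

$$\|M_l\|^2\le\sup_{j\ge|l|}\mathbb E|P_j(t)|.$$

The density of $t$ is $\tilde p(t)=2c_{k-2}(4t(1-t))^{(k-5)/2}$ on $[0,1]$. Since $4t(1-t)\le2(1-t^2)$, we have

$$\tilde p^2/p_k\le C^k(1-t^2)^{(k-7)/2}\le C^k.$$

By the Cauchy-Schwarz inequality, $\mathbb E|P_j(t)|\le C^kN_j^{-1/2}$. Thus $\|M_l\|\le C^k(k/|l|)^{(k-2)/4}$, and summation over $|l|>D$ gives the result. □

Let $X=\{1\}\times\Omega^3\subset E$. On $X$ we have $B_1=B_2=0$ and $|\xi|^2=10$. Denote by $M^{(i)}$ the operator $M$ acting on the $i$-th copy of $\Omega$.

We will use the matrix Fejér-Riesz theorem [26]. It says that a matrix trigonometric polynomial in one variable, of degree at most $D$ and everywhere positive semidefinite, equals $U^*U$ for some $U(\theta)=\sum_{l=0}^DU_le^{il\theta}$. Factorization one variable at a time was used by Dritschel [15] for strictly positive polynomials. Here the degree is controlled by Lemma 3.3.

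**Lemma 3.4.** *Let $Z$ be a Borel function on $X$ whose values are positive semidefinite $r\times r$ matrices of trace at most $K$. Let $W=M^{(3)}M^{(2)}M^{(1)}Z$, and suppose that $r(D+1)^2\eta\le1$. Then there are $G\in O(k)^3$ and a rectangular matrix trigonometric polynomial $U$, of degree at most $D$ in each variable, such that*

$$\Big(\int\|W(G,\theta)-U(\theta)^*U(\theta)\|^2\,d\theta\Big)^{1/2}\le14(D+1)^2\eta K.$$

*Proof.* We first treat one copy of $\Omega$. Let $Y$ be a measurable function on the product of $\Omega$ with a probability space of parameters. Suppose that its values are Hermitian positive semidefinite of order $s\le r(D+1)^2$, and that $\operatorname{tr}Y\in L^2$. Define

$$\Pi=\sum_{|l|\le D}(M_lY)e^{il\theta},\qquad \chi=\sum_{|l|>D}|M_lY|.$$

Applying the operators $M_l$ entry by entry, and using Minkowski's inequality and $|Y|\le\operatorname{tr}Y$, we get $\|\chi\|_2\le\eta\|\operatorname{tr}Y\|_2$.

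For almost every rotation and parameter, $\|MY-\Pi\|\le\chi$ for almost every $\theta$. Since $MY\succeq0$, continuity gives $\Pi+\chi I\succeq0$ for all $\theta$. By the Fejér-Riesz theorem,

$$\Pi+\chi I=e(\theta)^*\,Y'\,e(\theta),$$

where $Y'\succeq0$ has order $s(D+1)$ and $e(\theta)$ is the block column with blocks $I,e^{i\theta}I,\dots,e^{iD\theta}I$. Choose $Y'$ of least Frobenius norm. This choice is a semialgebraic function of the coefficients, so it is measurable.

Integration of the trace over $\theta$ gives $\operatorname{tr}Y'=\operatorname{tr}M_0Y+s\chi$. Since $s\eta\le1$, we obtain

$$\|\operatorname{tr}Y'\|_2\le2\|\operatorname{tr}Y\|_2,\qquad \big\|\,\|MY-e^*Y'e\|\,\big\|_2\le2\eta\|\operatorname{tr}Y\|_2. \tag{5}$$

No regularity of $Y$ was needed, so the construction can be repeated. Starting from $Y_0=Z$, apply it to the three copies of $\Omega$ in turn, with all other variables as parameters. We obtain $Y_1$, $Y_2$ and $Y_3$, where $Y_3$ depends only on $G\in O(k)^3$. Writing $e_i$ for the block column used at step $i$,

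$$\begin{aligned}W-e_1^*e_2^*e_3^*Y_3e_3e_2e_1={}&M^{(3)}M^{(2)}\big[M^{(1)}Y_0-e_1^*Y_1e_1\big]\\&+e_1^*\,M^{(3)}\big[M^{(2)}Y_1-e_2^*Y_2e_2\big]\,e_1\\&+e_1^*e_2^*\big[M^{(3)}Y_2-e_3^*Y_3e_3\big]e_2e_1.\end{aligned}$$

Averaging does not increase the $L^2$ norm of the operator norm, and $\|e_i\|^2=D+1$. By (5), this norm of the left-hand side, taken over $(G,\theta)$, is at most

$$2\eta K\,[1+2(D+1)+4(D+1)^2]\le14(D+1)^2\eta K.$$

The same bound therefore holds for some fixed $G$. Take $U=Y_3(G)^{1/2}e_3e_2e_1$. □

The last lemma combines the factorization theorem of [16, 18] with a rescaling of the kind introduced in [12]. We include a proof of the version that we need.

**Lemma 3.5.** *Let $\mathcal S$ be a test of order $N$ and let $\{H_G\}$ be a nonempty family in $\mathcal S$. Let $\ell_\xi$, $\xi\in X$, be affine functions that are nonnegative on $\mathcal S$ and depend polynomially on $\xi$. Suppose that $0<\ell_\xi(H_G)\le K$ for all $\xi$ and $G$. Then there are positive semidefinite matrices $A_G$ and $Z(\xi)$ of some order $r\le N+1$, with $Z$ Borel, such that*

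$$\ell_\xi(H_G)=\operatorname{tr}(A_GZ(\xi)),\qquad \operatorname{tr}A_G\le r,\qquad \operatorname{tr}Z(\xi)\le K.$$

*Proof.* Restrict $(H,\zeta)$ to the affine hull of the feasible pairs, and compress $\mathcal A$ to the range of its value at a relative interior point. The resulting LMI describes the same pairs and is strictly feasible. By semidefinite duality, on these pairs,

$$\ell_\xi(H)=\operatorname{tr}(\mathcal A(H,\zeta)Z_\xi)+b_\xi,\qquad Z_\xi\succeq0,\quad b_\xi\ge0.$$

This gives a positive semidefinite factorization of $\ell_\xi(H_G)$ of order at most $N+1$.

Take a factorization of least order $r$. Neither family of factors has a common null vector, since otherwise both could be compressed. Hence a finite sum of the $Z(\xi)$ is positive definite, and so the $A_G$ are bounded. Their closed convex hull is compact and contains a positive definite matrix.

Apply a congruence to the $A_G$ and the inverse congruence to the $Z(\xi)$, so that $I$ maximizes the determinant on this hull. First-order optimality gives $\operatorname{tr}(A_G-I)\le0$. Since $I$ belongs to the hull, every solution $Z\succeq0$ of the equations $\operatorname{tr}(A_GZ)=\ell_\xi(H_G)$ has trace at most $K$.

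Finally, let $Z(\xi)$ be the solution of least Frobenius norm. It suffices to impose the equations for finitely many $A_G$ that span the rest. Thus $Z$ is semialgebraic, hence Borel. □

**Theorem 3.1.** *Suppose that Assumption A holds with $k\ge80$, and let $\varepsilon>0$. Then every necessary and $\varepsilon$-accurate semidefinite test has order*

$$N\ge\Big(\frac{c\,\sigma}{k^2\varepsilon}\Big)^{k/16}.$$

*Proof.* Let $\mathcal S$ be such a test, and put

$$D=\Big\lfloor\gamma\sqrt{\sigma\delta/(320\varepsilon)}\Big\rfloor.$$

If $D<k$, then $\sigma/(k^2\varepsilon)\le C$ and the statement is trivial for small $c$. So assume that $D\ge k$, and let $\tau=\gamma/D$. Then

$$\delta':=\frac{320\,\varepsilon}{\sigma\tau^2}\le\delta.$$

For $G=(G_1,G_2,G_3)\in O(k)^3$, let $F_G$ be the form (2) with $a_i$ replaced by $G_i^Ta_i$. This substitution preserves $B_1$ and $B_2$. Define a form on $\iota E$ by

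$$H_G(\iota\xi)=\frac{\sigma\tau^2}{16}F_G(\xi)-Q(\xi)+\varepsilon|\xi|^2.$$

By Lemma 3.1 and Assumption A, $H_G(\iota\xi)+\varphi(\iota\xi)\ge\varepsilon|\xi|^2$. By the extension property, we may regard $H_G$ as a member of $\mathcal S$.

For $\xi\in X$ we have $\varphi(\iota\xi)=Q(\xi)$ and $|\iota\xi|^2\le10$. Since $\mathcal S$ is $\varepsilon$-accurate, the affine function

$$\ell_\xi(H)=\frac{16}{\sigma\tau^2}\big[H(\iota\xi)+Q(\xi)+10\varepsilon\big]$$

is nonnegative on $\mathcal S$. Moreover,

$$0<\ell_\xi(H_G)=F_G(\xi)+\delta'\le K:=CD^4.$$

Let $r$, $A_G$ and $Z$ be given by Lemma 3.5, and let $W=M^{(3)}M^{(2)}M^{(1)}Z$. The form $F_G$ equals $\psi_\tau(\theta)$ at every point that enters the average $W(G,\theta)$. Therefore,

$$\operatorname{tr}(A_GW(G,\theta))=\psi_\tau(\theta)+\delta'\quad\text{for all }G\text{ and }\theta. \tag{6}$$

We claim that

$$rD^8\eta\ge c. \tag{7}$$

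This is clear if $r(D+1)^2\eta>1$. Otherwise, take $G$ and $U$ from Lemma 3.4 and put $\Phi=UA_G^{1/2}$. By (6) and $\operatorname{tr}A_G\le r$,

$$\big\|\,|\Phi|^2-\psi_\tau-\delta'\big\|_2\le14\,r(D+1)^2\eta K.$$

The function on the left is a trigonometric polynomial of degree at most $D$ in each of three variables. Its maximum modulus is thus at most $(2D+1)^{3/2}$ times its $L^2$ norm. By Lemma 3.2, this maximum exceeds $\delta$. This proves (7).

Now use Lemma 3.3, together with $D\ge k\ge80$:

$$2N\ge r\ge C^{-k}k^{-9}(D/k)^{(k-38)/4}\ge(cD/k)^{k/8}.$$

Since $D^2\ge c\,\sigma/\varepsilon$, the theorem follows. □

## 4 Application to a problem with three constraints

Let $n=3b+1$ and $x=(x_0,x_1,x_2,x_3)$, with $x_0\in\mathbb R$ and $x_1,x_2,x_3\in\mathbb R^b$. Consider

$$\text{Minimize } f(x)\ \text{ subject to }\ \tfrac12|x_i|^2-x_0\le0,\quad i=1,2,3, \tag{8}$$

with $x^*=0$ and $c^*=(1,0,0,0)$.

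The constraints are convex and MFCQ holds. Their gradients have rank one at $x^*$ and rank three at points arbitrarily near it. So (8) misses both the Baccari-Trad condition and the hypothesis of the conjecture in [2] by one unit of rank. The set $\Lambda$ is the unit simplex, $T=\{d\mid d_0=0\}$, and

$$\varphi(d)=\max\{|d_1|^2,|d_2|^2,|d_3|^2\}.$$

Accuracy has a direct meaning here. Suppose that $\omega(\nabla^2f(0))<-\varepsilon$, and let $d$ attain the minimum. Along the feasible curve $x(t)=(\frac12t^2\varphi(d),td_1,td_2,td_3)$ we have $f(x(t))<f(0)-\frac12\varepsilon t^2$ for small $t\ne0$. An $\varepsilon$-accurate test must reject such objectives.

Let $N(n,\varepsilon)$ be the least order of a necessary and $\varepsilon$-accurate semidefinite test for (8).

**Theorem 4.1.** *For $0<\varepsilon\le1$ and every integer $k$ with $80\le k\le b/3$,*

$$\Big(\frac{c}{k^2\varepsilon}\Big)^{k/16}\le N(n,\varepsilon)\le n\Big(\frac9\varepsilon\Big)^{n-1}. \tag{9}$$

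*In particular, there are absolute constants $c_1,C_1>0$ such that:*

(a) *if $\min\{n,\varepsilon^{-1/2}\}\ge C_1$, then $N(n,\varepsilon)\ge\exp(c_1\min\{n,\varepsilon^{-1/2}\})$;*

(b) *if $n\ge C_1$ and $\varepsilon\le n^{-3}$, then $\varepsilon^{-c_1n}\le N(n,\varepsilon)\le\varepsilon^{-2n}$.*

*Proof.* Define $d=\iota\xi$ by $d_0=0$ and

$$\sqrt2\,d_1=(a_3,w_1,a_2),\qquad \sqrt2\,d_2=(w_3,z,a_1,w_2),\qquad \sqrt2\,d_3=(w_3,z,w_1,a_2),$$

where each block is completed with zeros. Every coordinate of $\xi$ occurs once or twice, so $\iota$ is injective and $\|\iota\|\le1$. Furthermore,

$$|d_1|^2-|d_3|^2=\tfrac12B_1(\xi),\qquad |d_2|^2-|d_3|^2=\tfrac12B_2(\xi).$$

The largest of three numbers exceeds their mean by at least one third of their range. Hence Assumption A holds with $Q(\xi)=|\iota\xi|^2/3$ and $\sigma=1/12$. Theorem 3.1 gives the lower bound in (9).

For the upper bound, let $\rho=\varepsilon/4$. Take a $\rho$-net of the unit sphere of $T$ with at most $(1+2/\rho)^{n-1}\le(9/\varepsilon)^{n-1}$ points. For each point $p$ of the net, let $Q_p$ be one of the forms $|d_i|^2$ that is largest at $p$, and put

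$$R_p(d)=(p^Td)^2-(1-\rho^2/2)^2|d|^2.$$

A unit vector satisfies $R_p(d)\ge0$ exactly when it is within $\rho$ of $p$ or $-p$. For such a vector, $\varphi(d)-\varepsilon\le Q_p(d)\le\varphi(d)$.

Consider the test that asks for numbers $\zeta_p\ge0$ such that

$$H+Q_p+\varepsilon I-\zeta_pR_p\succeq0\ \text{ on }T,\quad\text{for every }p\text{ in the net}. \tag{10}$$

It is $\varepsilon$-accurate, and its order is $n$ times the size of the net. If $\omega(H)\ge0$, the form $H+Q_p+\varepsilon I$ is nonnegative at all $d\in T$ with $R_p(d)\ge0$. Since $R_p(p)>0$, the S-lemma [25] provides $\zeta_p$. Thus the test is necessary.

For (a), take $k=\lfloor\min\{b/3,\sqrt{c/(e\varepsilon)}\}\rfloor$, with $c$ as in (9). The lower bound is then at least $e^{k/16}$.

For (b), take $k=\lfloor b/3\rfloor$. If $n$ is large and $\varepsilon\le n^{-3}$, then $c/(k^2\varepsilon)\ge c\,\varepsilon^{-1/3}\ge\varepsilon^{-1/4}$, and the right-hand side of (9) is at most $\varepsilon^{-2n}$. □

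**Remark.** The lower bound does not come from computational hardness. For (8), $\omega(H)<0$ holds exactly when the three quadratic equations

$$H(d)+|d_i|^2+\zeta_i^2+1=0,\quad i=1,2,3,$$

have a solution $(d,\zeta)\in T\times\mathbb R^3$. Real solvability of a fixed number of quadratic equations with rational coefficients can be decided in polynomial time [19] (see also [7]).

## 5 Further examples and a conjecture

The special form of (8) is not essential. A two-dimensional family of Lagrangian Hessians is enough, provided that their differences are strongly indefinite.

**Theorem 5.1.** *In the setting of Section 2, suppose that the restrictions to $T$ of the forms $Q_{\lambda,\mu}$, $(\lambda,\mu)\in\Lambda$, fill a two-dimensional polygon. Let $V$ be the plane spanned by their differences. Assume that every nonzero member of $V$ has at least $18k$ positive eigenvalues, where $k\ge80$. Then there is $c_0>0$, depending on the data, such that for every $\varepsilon>0$ each necessary and $\varepsilon$-accurate semidefinite test has order at least $(c_0/\varepsilon)^{k/16}$.*

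*Proof.* Let $V_1,V_2$ be a basis of $V$, and let $Q_0$ be a relative interior point of the polygon. For some $\sigma_0>0$, the polygon contains the four forms $Q_0\pm\sigma_0V_1\pm\sigma_0V_2$. Hence, on $T$,

$$\varphi(d)-Q_0(d)\ge\sigma_0(|V_1(d)|+|V_2(d)|),$$

and the left-hand side vanishes when $V_1(d)=V_2(d)=0$. It therefore suffices to find an injective linear $\iota:E\to T$ with $V_i\circ\iota=B_i$. Assumption A then follows by rescaling $\iota$.

Let $\xi^1,\dots,\xi^{6k-5}$ be the standard basis of $E$, in which $B_1$ and $B_2$ are diagonal. Suppose that $d^1,\dots,d^{j-1}\in T$ have been chosen, and let

$$T_j=\{d\in T\mid d^TV_1d^l=d^TV_2d^l=d^Td^l=0\ \text{ for all }l<j\}.$$

This subspace has codimension less than $18k$ in $T$. So every nonzero member of $V$ takes a positive value on it.

By Dines' theorem [14], the image of a vector space under a pair of quadratic forms is a convex cone. The image of $T_j$ under $(V_1,V_2)$ lies in no closed half-plane through the origin, so it is $\mathbb R^2$. Choose $d^j\in T_j$ with $V_i(d^j)=B_i(\xi^j)$ for $i=1,2$.

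Each pair $(B_1(\xi^j),B_2(\xi^j))$ is nonzero. Thus the vectors $d^j$ are nonzero and mutually orthogonal, and $\iota\xi^j=d^j$ defines the required map. □

For (8), every nonzero member of $V$ has at least $b$ positive eigenvalues. This remains true after any sufficiently small perturbation of the three constraint Hessians. So, for large $b$, the perturbed problems also require order $(c_0/\varepsilon)^{cn}$.

On the other hand, the failure of WRSP does not by itself force a large test.

**Example 5.1.** *If $\dim T=2$, as in Arutyunov's example, there is a necessary and $0$-accurate semidefinite test.*

Finitely many lines divide $T$ into double sectors, on each of which $\varphi$ coincides with a single form $Q_j$. Each double sector can be written as $\{d\mid R_j(d)\ge0\}$, where $R_j$ is a product of two independent linear forms. By the S-lemma, $\omega(H)\ge0$ holds exactly when there are $\zeta_j\ge0$ with $H+Q_j-\zeta_jR_j\succeq0$ on $T$ for all $j$.

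The two bounds in (9) are far apart when $\varepsilon$ is fixed and $n$ grows. We expect that enumeration can be improved in this range, but we have not proved it.

**Conjecture.** *There is a polynomial $P$ such that $N(n,\varepsilon)\le n^{P(1/\varepsilon)}$ for all $n=3b+1\ge4$ and $0<\varepsilon\le1$.*

## 6 Final Remarks

Under MFCQ, the rank increase considered in [2] separates two regimes. If it is at most one, WRSP is a necessary and $0$-accurate test of order at most $n+q$. If it is two, there are problems for which no necessary and $0$-accurate semidefinite test exists, and for which $\varepsilon$-accurate ones cannot have order polynomial in $n$ and $1/\varepsilon$.

Our lower bounds concern tests that are affine in the Hessian and valid for all admissible objectives, with no bound on the size of the Hessian. They do not apply to a procedure that inspects the Hessian before choosing its LMI. The remark in Section 4 shows that procedures outside our class can be efficient. Thus, a compact second-order certificate for problems such as (8) must depend nonlinearly on the Hessian or go beyond semidefinite constraints.

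We have not optimized the constants, and (9) applies only for $n\ge721$. The best constant in the exponent is open. So is the size of accurate tests when some member of the plane $V$ has only a few eigenvalues of one sign.
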